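# Memory–Sample Trade-offs for Clustering in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the memory needed for fixed-confidence clustering with bandit feedback. Recent sampling rules are cheap in time, but they store an estimate of every arm. We prove that a large memory is unavoidable. For single-linkage clustering of $M$ Gaussian arms in $\mathbb R^d$ into two clusters, an algorithm that keeps $S$ bits between samples exceeds the optimal sample complexity $T^*\log(1/\delta)$ on some instances by a factor $d\sqrt M/(S+M)$, up to logarithms. The bound is unconditional and allows adaptive access to the arms in any order, with unlimited computation. For well-separated instances with margin $\Delta$, high confidence, and $M\lesssim S\lesssim Md$, we show that the optimal number of samples lies between $M^{3/2}$ and $M^2$ times $d\log(1/\delta)/(S\Delta^2)$, again up to logarithms. The proof hides a pair of close arms from the algorithm through a recursive optimal transport construction.**

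***Index Terms*—Pure Exploration, Bandit Clustering, Memory Complexity, Optimal Transport**

## I. Introduction

In fixed-confidence pure exploration, a learner samples the arms of a multi-armed bandit until it can answer a question about their means with error probability at most $\delta$. The optimal sample complexity is asymptotically $T^*\log(1/\delta)$, where $T^*$ is defined by a max–min problem [1]. Two standard examples are Best Arm Identification (BAI) and Bandit Online Clustering (BOC). BOC has been studied both when arms in a cluster share a mean [2], [3] and when clusters are defined by single linkage [4], [5].

A line of work asks how cheaply this sample complexity can be approached. Incremental methods avoid solving the max–min problem at every step [5]–[7]. The CEPE algorithm of Chandran, Reddy and Bhashyam [8] goes further and selects arms using only quantities that the stopping rule has already computed. These methods reduce runtime, but they all maintain the full $d\times M$ matrix of empirical means.

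For BAI, such storage is unnecessary: one stored arm suffices for nearly optimal sample complexity [9], [10]. One might hope for the same in clustering, since a learner can revisit any arm it has forgotten. To our knowledge, existing lower bounds do not exclude this. They limit the number of passes over the arms [11], limit the information retained from one sample [12], or assume passively received data [13], [14].

This paper makes four contributions. (1) We prove a polynomial memory–sample trade-off for BOC that holds for every adaptive algorithm. The loss multiplies $\log(1/\delta)$ and is not absorbed by a polynomial additive term. For $d\ge M$, storing a bounded number of arms costs a factor of about $\sqrt M$. (2) We adapt a classical rectangle argument to show that order-optimality uniformly over margins and confidence levels requires $\Omega(Md)$ bits. (3) We give an algorithm that matches our trade-off in its dependence on memory, dimension, margin and confidence, for well-separated instances. A gap of $\sqrt M$ remains. (4) We introduce a transport method for proving such trade-offs, which applies even when the algorithm only has to answer a yes/no question.

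## II. System Model

There are $M$ arms. Arm $l$ generates independent samples from $\mathcal N(\theta_l,I_d)$, where $\theta=(\theta_1,\ldots,\theta_M)$ is unknown. The number of clusters $K$ is known, with $2\le K<M$.

For a partition $\Pi$ into $K$ clusters, let $b_\Pi(\theta)$ be the smallest distance between means in different clusters. Let $a_\Pi(\theta)$ be the maximum, over all splits of one cluster into two nonempty parts, of the smallest distance between the parts. Then $\Pi$ is the single-linkage clustering $\mathcal C(\theta)$ when $a_\Pi(\theta)<b_\Pi(\theta)$, and we call the difference the *margin*. Let $\Theta$ be the set of instances having such a partition. It is dense, since it contains every instance with distinct pairwise distances.

The characteristic time is given by
$$T^*(\theta)^{-1}=\max_{w}\ \inf_{\lambda\in\Theta:\ \mathcal C(\lambda)\ne\mathcal C(\theta)}\ \frac12\sum_l w_l\|\theta_l-\lambda_l\|^2,$$
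where $w$ ranges over the probability simplex. Fix $\Delta>0$ and $\Gamma\ge6\Delta$. Let $\Theta_\Delta$ contain the instances with margin at least $\Delta$ and $\max_l\|\theta_l\|\le\Gamma$. Changing the clustering of such an instance requires moving some mean by at least $\Delta/4$. Taking $w$ uniform therefore gives
$$T^*(\theta)\le 32M/\Delta^2,\qquad\theta\in\Theta_\Delta.\tag{1}$$

An *$S$-bit algorithm* has a state in $\{0,1\}^S$, with a fixed initial value. At each step it selects an arm using its state, observes the entire sample, and chooses its next state. Both rules may be randomized, depend on time, and use unlimited computation. They may also depend on $\delta,\Delta$ and $\Gamma$. Terminal states carry a declared partition and are absorbing, and no samples are drawn in them.

The algorithm is *$\delta$-correct* if it declares a wrong partition with probability at most $\delta$ on every $\theta\in\Theta$. It has *budget* $N$, an integer with $N\ge M$, if its stopping time $\tau$ satisfies $\mathbb P_\theta(\tau\le N)\ge3/4$ on every $\theta\in\Theta_\Delta$. By Markov's inequality, a lower bound on the budget gives a lower bound on expected sample complexity.

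Throughout, $\delta\le0.1$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

## III. Memory–Sample Trade-offs

### A. Lower Bounds

In this subsection, $K=2$, $M\ge4$ is even, and $d\ge C\log M$. For a budget $N$, define
$$h=\lceil\log_2N\rceil,\qquad \Lambda=S+Mh,\qquad \rho=\frac{\Delta^2}{d\sqrt M}.$$

**Theorem 1.** *Every $\delta$-correct $S$-bit algorithm with budget $N$ satisfies*
$$L\le C\Lambda\left[1+h^3\frac NM\left(\rho+\sqrt\rho\right)\right].$$
*In particular, if $\Delta^2\ge d\sqrt M$, then*
$$N\ge c\,\frac{M^{3/2}d}{\Delta^2\Lambda h^3}\log\frac1\delta .$$

*Proof.* See Section V. □

**Corollary 1.** *Let $\Delta^2=d\sqrt M$, $R\ge1$, $q\ge M$ and $L\ge qd$. Suppose that a $\delta$-correct $S$-bit algorithm satisfies $\mathbb E_\theta\tau\le R\,T^*(\theta)L+q$ on $\Theta_\Delta$. Then*
$$R\ge\frac{c\,d\sqrt M}{(S+M\log L)\log^3L}.$$

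*Proof.* We may assume $R\le d\sqrt M$. Since $q\le ML/\Delta^2$, inequality (1) and Markov's inequality give the budget $N=\lceil132RML/\Delta^2\rceil$. Then $h\le C\log L$, and Theorem 1 applies. □

If the additive term $q$ is polynomial in $M$ and $d$, we can take $L$ polynomial as well. The loss is then $d\sqrt M/(S+M)$ up to powers of $\log(Md)$.

The next bound is weaker in samples but reaches larger memories.

**Theorem 2.** *Every $\delta$-correct $S$-bit algorithm with budget $N$ satisfies*
$$\min\{L,Md\}\le 2^{CN/M}\Lambda .$$

*Proof.* See Section VI-A. □

### B. Algorithm

Algorithm 1 works for every $K$. It estimates all pairwise distances while storing $O(W)$ numbers, where $M\le W\le Md$. Set
$$n_0=\left\lceil\frac{C(d+\log(M/\delta))}{\Delta^2}\right\rceil,\qquad N_0=\left\lceil\frac{6M^2dn_0}{W}\right\rceil,\qquad \ell=\log_2\!\Big(Mdn_0\big(2+\tfrac{\Gamma+1}{\Delta}\big)\Big).$$
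Observed coordinates are rounded to multiples of $\Delta/(100\sqrt d)$. If any exceeds $\Gamma+N_0d$ in absolute value, the algorithm never declares.

**Algorithm 1** *Blockwise spanning tree*

1. Split the arms into as few batches as possible of size at most $\max\{1,\lfloor W/d\rfloor\}$. Likewise, split the coordinates into blocks of size at most $\min\{d,W\}$. Start with an empty forest.
2. For each batch $P$, and then for each coordinate block:
   - Pull each $i\in P$ a further $n_0$ times and store this block of the resulting average.
   - For $j=1,\ldots,M$, pull $j$ a further $n_0$ times and average. For every $i\in P\setminus\{j\}$, add the squared distance between the two averages on this block to a running total for $(i,j)$.
   - As soon as a total is complete, insert the edge $(i,j)$ with its estimated length and release the total. If a cycle forms, delete its longest edge.
3. Remove the $K-1$ longest edges of the resulting tree. Declare its components if every removed edge is longer than every remaining edge by at least $\Delta/2$. Otherwise, never declare.

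**Theorem 3.** *Algorithm 1 is $\delta$-correct, uses $O(W\ell)$ bits, and has budget $N_0$.*

*Proof.* See Section VI-B. □

**Remark 1.** Let $N^*$ be the least budget attainable with $S$ bits. If $L\ge\Delta^2\ge d\sqrt M$ and $CM\ell\le S\le Md\ell$, then Theorems 1 and 3 give, up to powers of $h$ and $\ell$,
$$\frac{M^{3/2}d\,L}{S\Delta^2}\ \lesssim\ N^*\ \lesssim\ \frac{M^2d\,L}{S\Delta^2}.$$
With full memory, $O(ML/\Delta^2)$ samples suffice. Theorem 1 weakens as the margin decreases. At $\Delta^2=d$, it gives a loss of $M^{1/4}d/(S+M)$ up to logarithms, provided that $L\ge C\max\{d,\Lambda\}$.

**Remark 2.** At $\Delta^2=L=Md$, full memory gives budget $O(M)$. Theorem 2 shows that budget $RM$ requires $\Lambda\ge2^{-CR}Md$. Hence, for $d\gg\log M$, staying within a constant factor of the full-memory budget for all $\Delta$ and $\delta$ requires $\Omega(Md)$ bits. Unlike Corollary 1, this statement allows no polynomial additive term.

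## IV. Comparison with Existing Methods

Table I shows the factor by which $N^*$ exceeds $ML/\Delta^2$ in the regime of Remark 1, for $d\ge M$. The tracking and gradient algorithms of [4], [5], [8] use the amount of memory in the last row.

| Memory $S$ | Necessary factor | Sufficient factor |
|---|---|---|
| $M$ | $d/\sqrt M$ | $d$ |
| $d$ | $\sqrt M$ | $M$ |
| $d\sqrt M$ | $1$ | $\sqrt M$ |
| $Md$ | $1$ | $1$ |

TABLE I. SAMPLE OVERHEAD, WITH LOGARITHMS SUPPRESSED.

Our hard instances contain a hidden correlated pair, as in Dagan and Shamir [13]. There the learner receives independent copies of the whole data vector. Here it chooses what to observe, and can spend arbitrarily long measuring one arm.

The noiseless analogues are element distinctness and closest-pair detection. Polynomial time–space trade-offs for element distinctness are known for comparison algorithms [15], [16]. For unrestricted algorithms, the known time lower bounds are only slightly superlinear [17], [18]. Theorem 2 follows the rectangle method of these last two papers. Theorem 1 obtains a polynomial bound by exploiting the observation noise, and it implies no new bound for noiseless computation. Its use of a binary tree over time is reminiscent of the information transfer method [19].

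## V. Proof of Theorem 1

We construct a wrong instance in which two arms $i,j$ share a random vector. We compare it with a process in which only one of them holds that vector at a time, namely the one being sampled more often. Passing the vector between them is a swap. We show that, given the limited information in the algorithm's state, a small perturbation conceals a typical swap.

### A. Hard Instances

Let $m=M-2$, $r=5\Delta$ and $\kappa=r^2/(d-1)$. Fix a unit vector $e$, and let $\gamma$ be the standard Gaussian measure on $(e^\perp)^m$. To $z=(z_1,\ldots,z_m)$ associate the instance
$$\theta_l=\begin{cases}\ \ \frac r4e+\sqrt\kappa\,z_l,& l\le m/2,\\ -\frac r4e+\sqrt\kappa\,z_l,& m/2<l\le m,\end{cases}\qquad \theta_{M-1}=-\theta_M=\tfrac{3r}4e.$$
The last two arms are *hubs*. Let $\Pi_0$ split the arms by the sign of their $e$-coordinate. The algorithm *accepts* if it declares $\Pi_0$. A *cross pair* is a pair $(i,j)$ with $i\le m/2<j\le m$.

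Call $z$ *regular* if all $\|z_l\|^2/(d-1)$ lie in $[0.9,1.1]$ and $\|z_l-z_{l'}\|^2\ge1.7(d-1)$ for all $l\ne l'$. Since $d\ge C\log M$, chi-square tail bounds show that this has $\gamma$-probability at least $0.9$.

For regular $z$, each arm is within squared distance $1.35r^2$ of its hub, while squared distances between clusters are at least $1.9r^2$. The margin is thus at least $r/5=\Delta$, and all norms are below $6\Delta$. Since $0.9(3/4-\delta)\ge1/2$, we obtain:

**(A)** For $z\sim\gamma$, with probability at least $1/2$, $z$ is regular and the algorithm accepts within $N$ samples.

We also have:

**(B)** If a cross pair satisfies $\|z_i-z_j\|<\min_l\|z_l\|$, or $z_i=z_j$, then the probability of accepting within any fixed horizon is at most $\delta$.

In the first case, arms $i$ and $j$ are closer to each other than a hub is to any other member of its cluster. Hence $a_{\Pi_0}>b_{\Pi_0}$, and the same holds on a neighborhood. The claim follows because $\Theta$ is dense and finite-horizon probabilities are continuous in the means. The second case is a limit of the first.

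### B. Records

Set $T=2^h$, so that $M\le T<2N$. The *record* $b_I$ of a time interval $I$ consists of its initial state, its final state, and the vector $n(I)$ of arm counts during $I$. Let $g_{I,b}(z)$ be the probability under $z$ of producing record $b$, when $I$ is entered in the initial state specified by $b$. Write
$$\varphi_{I,b}=-\log g_{I,b},\qquad \|v\|_n^2=\sum_{l\le m}n_l\|v_l\|^2.$$
We abbreviate $g_{I,b_I}$ and $\varphi_{I,b_I}$ to $g_I$ and $\varphi_I$. The following is a form of the standard Gaussian Harnack inequality.

**Lemma 1.** *Let $b$ have counts $n$. Either $g_{I,b}$ vanishes identically, or it is everywhere positive and*
$$\left|\sqrt{\varphi_{I,b}(z)}-\sqrt{\varphi_{I,b}(z')}\right|^2\le\frac\kappa2\|z-z'\|_n^2.$$

*Proof.* Draw each arm's samples for $I$ in advance. Then $g_{I,b}(z)=\mathbb E_zG$, where $G\in[0,1]$ depends only on the first $n_l$ samples of each arm $l$. This proves the positivity claim.

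Put $\varepsilon=\frac\kappa2\|z-z'\|_n^2$. The case $\varepsilon=0$ is immediate. The likelihood ratio of these samples has $p$th moment $e^{p(p-1)\varepsilon}$ under $z'$. Hölder's inequality gives, for $p>1$,
$$\varphi(z)\ge(1-1/p)\varphi(z')-(p-1)\varepsilon.$$
If $\varphi(z')>\varepsilon$, take $p=\sqrt{\varphi(z')/\varepsilon}$ to get $\sqrt{\varphi(z)}\ge\sqrt{\varphi(z')}-\sqrt\varepsilon$. Otherwise this inequality is trivial. Exchanging $z,z'$ completes the proof. □

The dyadic subintervals of $I_0=(0,T]$ form a binary tree of height $h$. For a node $J$ with parent $J^+$, let $B_J=(b_J,n(J^+))$. Set $B_{I_0}=b_{I_0}$. Each $B_J$ takes at most $4^S(T+1)^{2M}\le e^{3\Lambda}$ values.

The *reference law* is obtained by drawing $z\sim\gamma$ and running the algorithm. Under this law, summing over records gives $\mathbb P(\varphi_I(z)>u)\le e^{3\Lambda-u}$. There are fewer than $2T$ nodes, so
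$$\sum_I\mathbb E\,(\varphi_I(z)-4\Lambda)_+\le2Te^{-\Lambda}\le1.\tag{2}$$
Let $\nu_{J,B}$ be the conditional law of $z$ given $B_J=B$. Mutual information is at most entropy, and therefore
$$\mathbb E\,\mathrm{KL}(\nu_{J,B_J}\|\gamma)\le3\Lambda.\tag{3}$$

### C. Concealing a Swap

We use standard Gaussian inequalities. Let $W_2$ denote quadratic Wasserstein distance, and let $\mathcal I(\nu)=\mathbb E_\nu\|\nabla\log(d\nu/d\gamma)\|^2$. In every dimension, the inequalities of Talagrand [20] and Gross [21] state that
$$W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le\mathcal I(\nu).\tag{4}$$
Let $\nu_t$ be the law of $e^{-t}x+\sqrt{1-e^{-2t}}\,\xi$, for independent $x\sim\nu$ and $\xi\sim\gamma$. Suppose $H=\mathrm{KL}(\nu\|\gamma)<\infty$. Then $\mathcal I(\nu_t)$ is nonincreasing, its integral over $(0,\infty)$ is $H$, and $W_2(\nu,\nu_t)\le\int_0^t\sqrt{\mathcal I(\nu_u)}\,du$ [22], [23]. Consequently,
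$$\mathcal I(\nu_t)\le H/t,\qquad W_2^2(\nu,\nu_t)\le tH.\tag{5}$$

Let $s_{ij}$ exchange the vectors in positions $i$ and $j$.

**Lemma 2.** *Let $H=\mathrm{KL}(\nu\|\gamma)<\infty$ and $Q\subseteq[m]$. There are nonnegative numbers $(w_l)_{l\in Q}$, with sum at most $12H\sqrt m$, having the following property. For any distinct $i,j\in Q$, there is a coupling $(x,x')$ of $\nu$ with itself such that $x'_l=x_l$ outside $Q$ and*
$$\mathbb E\|x'-s_{ij}x\|^2\le w_i+w_j.$$

*Proof.* First take $Q=[m]$, and set $t=m^{-1/2}$. Write $\mathcal I(\nu_t)=\sum_l\mathcal I_l$, where $\mathcal I_l$ is the contribution of the gradient in position $l$.

Obtain $\bar\nu$ from $\nu_t$ by replacing positions $i,j$ with independent standard Gaussians. Applying (4) conditionally on the other positions gives $W_2^2(\nu_t,\bar\nu)\le\mathcal I_i+\mathcal I_j$. The isometry $s_{ij}$ preserves $\bar\nu$. Hence (5) gives
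$$W_2^2(\nu,s_{ij}\nu)\le4W_2^2(\nu,\bar\nu)\le8tH+8(\mathcal I_i+\mathcal I_j).$$
Take an optimal coupling and $w_l=4tH+8\mathcal I_l$. By (5), the sum of these numbers is at most $4mtH+8H/t=12H\sqrt m$.

For general $Q$, apply this argument, with the same $t$, conditionally on the positions outside $Q$, and average. By the chain rule, the conditional relative entropies average to at most $H$. The optimal couplings can be chosen measurably [23, Corollary 5.22]. □

### D. Hiding a Pair

Fix a cross pair $(i,j)$. Call an interval *open* if both arms are pulled in it. Ancestors of open intervals are open, and intervals of length one are not open. Let $\mathcal T$ consist of $I_0$ and the children of all open nodes. Its leaves partition $I_0$.

The *holder* $o(I)$ is whichever of $i,j$ is pulled more often in $I$, with ties resolved in favor of $i$. A node $J$ *switches* if $J^+$ is open, $o(J)\ne o(J^+)$, and $n_{o(J)}(J)>0$. In that case, let $\beta_J$ be the power of two with
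$$\beta_J/2<n_{o(J)}(J)\le\beta_J .$$
Whether $J$ switches, and the value of $\beta_J$, are determined by $B_J$.

We generate a record $b_I$ and a vector $x_I$ for every dyadic node, from the root down.

1. Draw $(x_{I_0},b_{I_0})$ from the reference law.
2. Given $(x_I,b_I)$, draw the records of the children $J,J'$ from their conditional law under $x_I$. Each pair of records compatible with $b_I$ has probability $g_J(x_I)g_{J'}(x_I)/g_I(x_I)$.
3. If a child $J$ does not switch, set $x_J=x_I$. Otherwise apply Lemma 2 to $\nu_{J,B_J}$ and $Q=\{l\le m:n_l(J)\le\beta_J\}$, which contains $i,j$. Draw $x_J$ from the conditional law of $x'$ given $x=x_I$.

By induction,
$$(x_{J^+},B_J)\text{ and }(x_J,B_J)\text{ both have the reference law of }(z,B_J).\tag{6}$$
The first assertion follows from Step 2 and the Markov property of the algorithm. The second holds because Step 3 preserves $\nu_{J,B_J}$. In particular, these laws do not depend on $(i,j)$.

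Obtain $y_I$ from $x_I$ by copying the holder's vector into both positions $i,j$. Our wrong instance is $\lambda=y_{I_0}$. By (A), the root record is accepting with probability at least $1/2$. Whenever it is, (B) gives $g_{I_0}(\lambda)\le\delta$. Thus
$$L/2\le\mathbb E\varphi_{I_0}(\lambda).\tag{7}$$

We next bound the right-hand side by a sum over leaves. Conditionally on everything drawn before Step 2 at $I$, the Markov property gives
$$\mathbb E\left[\frac{g_J(\lambda)g_{J'}(\lambda)}{g_J(x_I)g_{J'}(x_I)}\right]=\frac{g_I(\lambda)}{g_I(x_I)}.$$
Apply Jensen's inequality to $-\log$, multiply by $\mathbf 1\{I\text{ open}\}$, and take expectations. This indicator is a function of $B_J$, so (6) allows us to replace $\varphi_J(x_I)$ by $\varphi_J(x_J)$, and likewise for $J'$. With $\zeta_I=\varphi_I(\lambda)-\varphi_I(x_I)$, we get
$$\mathbb E[\mathbf 1\{I\text{ open}\}\zeta_I]\le\mathbb E[\mathbf 1\{I\text{ open}\}(\zeta_J+\zeta_{J'})].$$
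All terms are integrable by (2), (6) and Lemma 1. Summing over $I$ and cancelling yields $\mathbb E\zeta_{I_0}\le\mathbb E\sum_F\zeta_F$, where $F$ ranges over the leaves of $\mathcal T$.

Define
$$U=\sum_F\varphi_F(x_F),\qquad D=\frac\kappa2\sum_F\|\lambda-x_F\|_{n(F)}^2 .$$
Lemma 1 and Cauchy–Schwarz give $\sum_F\zeta_F\le2\sqrt{UD}+D$. From now on, choose the cross pair uniformly at random and include this choice in $\mathbb E$. Using (2), (7) and Cauchy–Schwarz again,
$$L/2\le4\Lambda+1+2\sqrt{\mathbb EU\,\mathbb ED}+\mathbb ED.\tag{8}$$

### E. Cost of the Construction

*Bound on $U$.* Each of the $h$ upper levels has at most $n_i(I_0)$ open nodes. Hence $\mathcal T$ has at most $1+h\,n_i(I_0)$ leaves. The root record is independent of the pair, so $\mathbb En_i(I_0)\le2T/m$. By (2) and (6),
$$\mathbb EU\le4\Lambda(1+2hT/m)+1\le13\Lambda hT/m.\tag{9}$$

*Bound on $D$.* Let $J\ne I_0$ belong to $\mathcal T$. If it does not switch, then either its holder is unchanged or neither $i$ nor $j$ is pulled in it. In both cases $\|y_J-y_{J^+}\|_{n(J)}=0$.

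If $J$ switches, put $\eta_J=x_J-s_{ij}x_{J^+}$. The difference $y_J-y_{J^+}$ agrees with $\eta_J$ outside $\{i,j\}$, and equals $(\eta_J)_{o(J)}$ in both of these positions. It is supported on arms with counts at most $\beta_J$. Therefore
$$\|y_J-y_{J^+}\|_{n(J)}^2\le2\beta_J\|\eta_J\|^2 .$$

At a leaf $F$, the non-holder is not pulled, so $\|y_F-x_F\|_{n(F)}=0$. Expand $\lambda-y_F$ along the path from the root, which has at most $h$ edges. Applying Cauchy–Schwarz and $n(J)=\sum_{F\subseteq J}n(F)$ gives
$$D\le\kappa h\sum_{J\text{ switches}}\beta_J\|\eta_J\|^2.\tag{10}$$

Fix a node $J$, a value $B$ of $B_J$, and a power of two $\beta$. Let $H=\mathrm{KL}(\nu_{J,B}\|\gamma)$. The numbers $w_l$ given by Lemma 2 for $Q=\{l\le m:n_l(J)\le\beta\}$ do not depend on the pair.

Consider the pairs for which $J$ switches with $\beta_J=\beta$. The new holder is pulled more than $\beta/2$ times in $J$. The old holder is pulled at least as often as the new one in $J^+$. Thus both are pulled more than $\beta/2$ times in $J^+$. At most $4|J|/\beta$ arms have this property, so each arm belongs to at most $4|J|/\beta$ such pairs. By (6) and Lemma 2,
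$$\sum_{\text{such }(i,j)}\beta\,\mathbb E\big[\|\eta_J\|^2\mid B_J=B,\ i,j\big]\le4|J|\sum_lw_l\le48|J|H\sqrt m .$$

There are at most $h$ values of $\beta$, and $\sum_{J\ne I_0}|J|=hT$. Average over $B$ using (3), and divide by the number $m^2/4$ of cross pairs. Then (10) gives
$$\mathbb ED\le576\,\kappa h^3\Lambda T/m^{3/2}.\tag{11}$$

Finally, $T<2N$, $m\ge M/2$ and $\kappa/\sqrt m\le C\rho$. Substituting (9) and (11) into (8) proves the first assertion of Theorem 1. When $\rho\ge1$, the term $h^3N\rho/M$ dominates the other two, which proves the second. □

**Remark 3.** The proof uses only (A) and the case $z_i=z_j$ of (B). It therefore also applies to the shared-mean model of [2], [3] with $K=M-1$. Take $\theta_l=\sqrt\kappa z_l$ for $l\le m$ and $\theta_{M-1}=\theta_M=re$, and let $\Pi_0$ merge only the last two arms. An instance with $z_i=z_j$ is a limit of instances in which only $i$ and $j$ share a mean, so both facts hold.

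## VI. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Use the instances of Section V-A. Let $p=\lceil N/M\rceil$, and cut $(0,N]$ into at most $256p^2$ segments of length at most $\lceil M/(256p)\rceil$. Put $u=768p^2\Lambda+2$. There are at most $e^{u-2}$ sequences of segment records.

Call a vector *long* if its squared norm is at least $0.9(d-1)$. By (A), some accepting sequence has a probability $f(z)$ with
$$\mathbb E_\gamma\big[f(z)\,\mathbf 1\{\text{all }z_l\text{ are long}\}\big]\ge e^{2-u}/2\ge2e^{-u}.$$
Hence the set $E$ on which all $z_l$ are long and $f(z)\ge e^{-u}$ has measure at least $e^{-u}$.

In this sequence, fewer than $M/8$ arms are pulled more than $8p$ times. Call the other non-hub arms *light*. Each cluster has at least $M/8$ light arms, and each light arm shares a segment with at most $M/32$ other arms. Thus at least $M^2/128$ light cross pairs share no segment.

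Color the segments independently red or blue with equal probability. Let $X$ contain the light arms of the first cluster that are pulled only in red segments. Let $Y$ contain those of the second that are pulled only in blue segments. Then $\mathbb E|X||Y|\ge2^{-16p-7}M^2$. Fix a coloring with $|X|,|Y|\ge2^{-16p-7}M$.

We have $f=f_{\rm red}f_{\rm blue}$, where both factors are at most one, the first does not depend on $z_Y$, and the second does not depend on $z_X$. Fix the positions outside $X\cup Y$ so that the section of $E$ has measure at least $e^{-u}$. Let $E_X$ contain the tuples $z_X$ of long vectors with $f_{\rm red}\ge e^{-u}$, and define $E_Y$ similarly. Their product contains the section, so each has measure at least $e^{-u}$.

Put $v=2^{16p+7}u/M$. A set is contained in the product of its projections. Therefore some $i\in X$ and $j\in Y$ have projections of $E_X$ and $E_Y$, respectively, of measure at least $e^{-v}$. Apply (4) to the Gaussian measure conditioned on each projection. The triangle inequality for $W_2$ then yields points of the two projections with $\|z_i-z_j\|^2\le8v$.

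Extend these points to an element of $E_X\times E_Y$. The resulting instance is accepted with probability at least $e^{-2u}$. If $8v<0.9(d-1)$, then (B) gives $L\le2u$. Otherwise $Md\le C2^{16p}u$. Since $p\le2N/M$, the theorem follows. □

### B. Proof of Theorem 3

There are at most $3Md/W$ combinations of a batch and a block. Each uses at most $2Mn_0$ samples, so the total is at most $N_0$. The algorithm stores $O(W)$ coordinate sums, at most $M$ distance totals, and at most $M$ edges. After rescaling, the sums and squared lengths are integers of $O(\ell)$ bits.

Joining the coordinate blocks produces at most $2M^2$ mean estimates. Before rounding, each has error distributed as $\mathcal N(0,I_d/n_0)$. With probability at least $1-\delta$, all these errors have norm at most
$$\frac{\sqrt d+\sqrt{2\log(2M^2/\delta)}}{\sqrt{n_0}}\le\frac\Delta{11}.$$
Rounding adds at most $\Delta/200$. Thus every estimated distance is accurate to within $\Delta/5$, and so are the estimated values of $a_\Pi$ and $b_\Pi$ for every $\Pi$.

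On this event, a declared partition has true margin at least $\Delta/2-2\Delta/5>0$ and is correct. If $\theta\in\Theta_\Delta$, the true partition has estimated margin at least $3\Delta/5$. It is then declared unless a coordinate is out of range, which has probability below $0.1$. The algorithm therefore stops within $N_0$ samples with probability at least $0.8$. □

## VII. Conclusion

We showed that sample-efficient bandit clustering requires large memory, even with unrestricted adaptive sampling and computation. Below roughly $d\sqrt M$ bits, the coefficient of $\log(1/\delta)$ must grow inversely with $S+M$. The proof conceals a close pair of arms by repeatedly transporting the conditional law of the means to a swapped copy of itself.

Two questions remain open. The exponent of $M$ in the trade-off lies between $3/2$ and $2$, and the square root in our bound enters through Lemma 2. We have also not proved the full trade-off for small margins or constant error probability.

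## References

[1] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *COLT*, 2016.

[2] J. Yang, Z. Zhong, and V. Y. F. Tan, "Optimal clustering with bandit feedback," *J. Mach. Learn. Res.*, vol. 25, 2024.

[3] V. Thuot, A. Carpentier, C. Giraud, and N. Verzelen, "Active clustering with bandit feedback," arXiv:2406.11485, 2024.

[4] G. D. Chandran, K. S. Reddy, and S. Bhashyam, "Online clustering of data sequences with bandit information," arXiv:2501.11421, 2025.

[5] G. D. Chandran, K. S. Reddy, and S. Bhashyam, "Efficient clustering in stochastic bandits," arXiv:2601.09162, 2026.

[6] R. Degenne, W. M. Koolen, and P. Ménard, "Non-asymptotic pure exploration by solving games," in *NeurIPS*, 2019.

[7] P.-A. Wang, R.-C. Tzeng, and A. Proutiere, "Fast pure exploration via Frank–Wolfe," in *NeurIPS*, 2021.

[8] G. D. Chandran, K. S. Reddy, and S. Bhashyam, "Efficient sampling for pure exploration problems," manuscript.

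[9] S. Assadi and C. Wang, "Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits," in *STOC*, 2020.

[10] T. Jin, K. Huang, J. Tang, and X. Xiao, "Optimal streaming algorithms for multi-armed bandits," in *ICML*, 2021.

[11] S. Assadi and C. Wang, "The best arm evades: Near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits," in *COLT*, 2024.

[12] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *NeurIPS*, 2014.

[13] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *COLT*, 2018.

[14] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *FOCS*, 2016.

[15] A. Borodin, F. Fich, F. Meyer auf der Heide, E. Upfal, and A. Wigderson, "A time-space tradeoff for element distinctness," *SIAM J. Comput.*, vol. 16, 1987.

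[16] A. C.-C. Yao, "Near-optimal time-space tradeoff for element distinctness," *SIAM J. Comput.*, vol. 23, 1994.

[17] M. Ajtai, "Determinism versus non-determinism for linear time RAMs," in *STOC*, 1999.

[18] P. Beame, M. Saks, X. Sun, and E. Vee, "Time-space trade-off lower bounds for randomized computation of decision problems," *J. ACM*, vol. 50, 2003.

[19] M. Pătraşcu and E. D. Demaine, "Logarithmic lower bounds in the cell-probe model," *SIAM J. Comput.*, vol. 35, 2006.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[21] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[22] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

[23] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
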